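\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{enumitem}
\allowdisplaybreaks

\newtheorem{theorem}{\underline{\bf Theorem}}
\newtheorem{assumption}{\underline{\bf Assumption}}
\newtheorem{corollary}{\underline{\bf Corollary}}
\newtheorem{lemma}{\underline{\bf Lemma}}
\newtheorem{remark}{\underline{\bf Remark}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\e}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\hvt}{\widehat{\vartheta}}
\newcommand{\tr}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pf}[1]{\medskip\noindent\underline{Proof of #1}:}

\begin{document}

\begin{center}
{\LARGE\bf Limits of weighted quantile regression\\[2mm] with proportionally many predictors}
\end{center}
\begin{center}
Claude\\
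Autonomous unpublished manuscript
\end{center}

\begin{center}{\Large\bf Abstract}\end{center}
An optimally weighted average of regression quantiles approaches full efficiency as the number of levels grows, provided that the error density is regular and the number $q$ of predictors is small compared with the sample size $n$. We show that this property is lost when the predictors are normal and $q/n\to\kappa\in(0,1)$. For every such $\kappa$ and every bounded error density with finite variance, the limiting squared error is bounded away from that of Bayes-optimal message passing. For normal errors the latter is the error of least squares. The gap is uniform over all finite sets of levels, held fixed as $n\to\infty$, and over all weights, of any sign and size. We then let $\kappa\to0$, for H\"older densities with regular exponential-type tails. At a cusp of order $\gamma\in(0,1/2)$ we find the error of the best weighted average, with its exact constant. It has order $\kappa^{3/2-\gamma}$, whereas $\kappa^{2/(1+2\gamma)}$ is attainable. For suitable smooth densities, depending on $\kappa$, the ratio of the two errors exceeds any given power of $1/\kappa$.

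\medskip\noindent
\underline{\bf Short title}: Limits of weighted quantile regression

\section{Introduction}\label{secintro}
We work with the linear model
\begin{equation}\label{model}
Y_i=X_i\tr\vt+\e_i\qquad(i=1,\ldots,n),
\end{equation}
in which $\vt\in\R^q$ is unknown and the errors are a random sample from a density $f$, independent of the predictors. For $\tau\in(0,1)$ let $\ell_\tau(x)=x\{\tau-1(x<0)\}$, and let $\hvt_\tau$ be the slope part of any minimizer of $\sum_i\ell_\tau(Y_i-\beta-X_i\tr\theta)$ over $(\beta,\theta)$. The weighted quantile estimator is
\begin{equation}\label{est}
\hvt(w)=\sum_{k=1}^Kw_k\hvt_{\tau_k},\qquad \sum_{k=1}^Kw_k=1,
\end{equation}
where the weights may be negative.

For fixed $q$, estimators of this form can be made efficient \citep{PK89,ZX14}. \citet{DMC20} use (\ref{est}) after selecting the predictors by a vote among penalized fits. They prove asymptotic normality when $q=O(n^{\nu})$ with $\nu<1/3$. Their Theorem 3 shows, for regular densities, that the optimal variance tends to the inverse Fisher information as $K\to\infty$. In that range nothing is lost by solving $K$ separate linear programs and averaging the solutions. We ask whether this survives when $q$ is proportional to $n$.

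Single M-estimators in the proportional regime were analyzed by \citet{EK13} and \citet{DM16}, and \citet{Bean13} found the best loss for log-concave errors. The closest work on averages is that of \citet{ZCB20}. They derive the error of weighted averages of regularized message passing estimators, including those based on quantile losses, and the optimal weights for a given list of losses. \citet{Kor24} treat ensembles with differentiable losses. As far as we know, neither these nor other published results decide whether the infimum over all lists of levels is efficient. Bounds for a single convex loss, such as that of \citet{Feng24}, do not answer the question, because negative weights evade them even for fixed $q$. The difficulty is that the weights are unrestricted. Any remainder in an expansion of $\hvt_\tau$, however small, might be amplified into useful information.

We obtain lower bounds that need no restriction on the weights. They rest on an exact property of the check loss, namely that its effective score is constant outside a bounded interval. Section \ref{secmain} shows that, with normal predictors and a bounded error density of finite variance, (\ref{est}) is inefficient at every limiting ratio $\kappa\in(0,1)$. Under H\"older and tail conditions it also gives a quantitative bound for small $\kappa$. Section \ref{secex} treats a density with a cusp, for which we prove upper and lower bounds with the same constant. Section \ref{seccon} discusses the scope of the results, and the Appendix contains the proofs.

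\section{Lower bounds for weighted quantile regression}\label{secmain}
The letters $c$ and $C$ denote positive constants, and $\one$ is a vector of ones. We write $\|\cdot\|$ for the Euclidean norm of a vector or the $L^2$ norm of a random variable, and $\|\cdot\|_2$ for the norm of $L^2(\R)$. Let $\e$ be a generic error, $F$ its distribution function, and $\xi$ an independent standard normal variable. For $v>0$, the variable $\e+v^{1/2}\xi$ has density $f_v$, score $s_v=-f_v'/f_v$ and Fisher information $I(v)=\int s_v^2f_v$. Finally, $[y]_a^b=\min\{\max(y,a),b\}$.

\begin{assumption}\label{design}
The vectors $X_i$ are independent and standard normal, and $q/n\to\kappa\in(0,1)$.
\end{assumption}

\begin{assumption}\label{basic}
The density satisfies $f\leq M<\infty$, and $\var(\e)<\infty$.
\end{assumption}

\begin{assumption}\label{holder}
There are constants $\gamma\in(0,1)$ and $C_0$ such that
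\begin{enumerate}[label=(\alph*),nosep]
\item $C_0^{-1}F(1-F)\leq f\leq C_0F(1-F)$ and $f(0)\geq C_0^{-1}$;
\item $|f(x)-f(y)|\leq C_0|x-y|^\gamma$ for all $x,y$;
\item $f$ is absolutely continuous outside $[-1,1]$, with $\int_{|x|>1}(f')^2/f\leq C_0$.
\end{enumerate}
\end{assumption}

The $q$ predictors in Assumption \ref{design} are the relevant ones, so the bounds also hold after any consistent selection step. By equivariance, a nonsingular covariance matrix $S$ is allowed if the error is measured by $\|S^{1/2}(\hvt-\vt)\|^2$. Assumption \ref{holder} implies Assumption \ref{basic} and is needed only when $\kappa\to0$. Part (a) asks for tails like those of the logistic or Laplace law. Part (c) confines any roughness of $f$ to a bounded interval, on which the Fisher information may be infinite.

Our benchmark is
\begin{equation}\label{vstar}
v_*=\max\{v>0:vI(v)=\kappa\}.
\end{equation}
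For normal errors $v_*=\kappa\,\var(\e)/(1-\kappa)$, the limiting squared error of least squares. For log-concave errors it is the value obtained by \citet{Bean13}. In general it is the error of Bayes-optimal approximate message passing with a flat prior \citep{Ran11,Bar19,CMW20}.

\begin{remark}\label{attain}
Under Assumptions \ref{design} and \ref{basic}, $v_*$ is well defined and $vI(v)>\kappa$ for $v>v_*$. For each $\eta>0$, least squares followed by finitely many scoring steps, which depend on $f$, has limiting squared error at most $v_*+\eta$, whatever the value of $\vt$. This is essentially known, and we verify it in the Appendix.
\end{remark}

We first describe the limit of (\ref{est}). To each level $\tau$ we attach numbers $v_\tau>0$ and $a_\tau<b_\tau$, and put
\[
\beta_\tau=\tau a_\tau+(1-\tau)b_\tau,\qquad g_\tau(y)=\kappa^{-1}\big([y]_{a_\tau}^{b_\tau}-\beta_\tau\big).
\]
Let $(Z_\tau)$ be a centered Gaussian process, independent of $\e$, with covariances $\Sigma_{\tau\sigma}$ and variances $\Sigma_{\tau\tau}=v_\tau$. Set $G_\tau=g_\tau(\e+Z_\tau)$. We require
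\begin{gather}
\pr(a_\tau<\e+Z_\tau<b_\tau)=\kappa,\qquad E(G_\tau)=0,\qquad v_\tau=\kappa E(G_\tau^2),\label{single}\\
\Sigma_{\tau\sigma}=\kappa E(G_\tau G_\sigma).\label{joint}
\end{gather}
Equations (\ref{single}) are those of \citet{EK13} and \citet{DM16}; see \citet{Bai21} for quantile regression with an intercept. Relations of the type (\ref{joint}) appear in \citet{ZCB20} and \citet{Kor24}. The next theorem is the version of this theory that we need, and we regard it as preparatory.

\begin{theorem}\label{limit}
Under Assumptions \ref{design} and \ref{basic}, equations (\ref{single}) and (\ref{joint}) have a unique solution. For fixed distinct levels $\tau_1,\ldots,\tau_K$, the matrix $\Sigma=(\Sigma_{\tau_k\tau_l})$ is positive definite and, in probability,
\[
(\hvt_{\tau_k}-\vt)\tr(\hvt_{\tau_l}-\vt)\to\Sigma_{\tau_k\tau_l},\qquad
\min_{w:\,\one\tr w=1}\|\hvt(w)-\vt\|^2\to(\one\tr\Sigma^{-1}\one)^{-1}.
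\]
Let $v_Q$ be the infimum of $(\one\tr\Sigma^{-1}\one)^{-1}$ over all $K$ and all levels. For the levels $\tau_k=k/(K+1)$ we have $(\one\tr\Sigma^{-1}\one)^{-1}\to v_Q$ as $K\to\infty$.
\end{theorem}

Thus $v_Q$ is the counterpart of the limiting variance in Theorem 3 of \citet{DMC20}. The minimum over $w$ is taken for each sample, so a lower bound on $v_Q$ covers estimated weights, and even weights chosen with knowledge of $\vt$. Our first main result is that $v_Q$ never equals the benchmark.

\begin{theorem}\label{strict}
If Assumption \ref{basic} holds, then $v_Q>v_*$ for every $\kappa\in(0,1)$.
\end{theorem}

With normal errors, for instance, least squares beats every weighted average of regression quantiles by a margin that does not vanish as $K\to\infty$. To see how large the gap can be for other densities, define
\[
\omega(t)=t+\sup_{0<s\leq t}\|f(\cdot+s)-f\|_2 .
\]

\begin{theorem}\label{resolution}
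Under Assumption \ref{holder} there are $c,c',\kappa_0>0$, depending only on $\gamma$ and $C_0$, such that
\[
v_Q\geq c\,\kappa^2/\omega^2(\kappa^{1/2})\geq c'\kappa^{2-\gamma}\qquad(0<\kappa\leq\kappa_0).
\]
\end{theorem}

A single regression quantile has an error of order $\kappa^{1/2}$. The theorem says that no linear combination of them can exploit features of $f$ on a finer scale. Repeated scoring can, because each step sharpens the residuals for the next one. The difference can be large even for smooth densities.

\begin{corollary}\label{smooth}
For every $A>0$ and all sufficiently small $\kappa$, there is a positive, infinitely differentiable density, depending on $A$ and $\kappa$ and equal to the logistic density outside $[-1,1]$, for which $v_Q/v_*\geq\kappa^{-A}$.
\end{corollary}

Each density constructed in the proof satisfies the conditions of Theorem 3 of \citet{DMC20}. In low dimensions the weighted estimator is therefore efficient for it, in the limit $K\to\infty$.

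\section{An example}\label{secex}
We now determine $v_Q$ to first order for a density with a cusp. The location problem with a cusp goes back to \citet{PR68}.

\begin{assumption}\label{cusp}
Assumption \ref{holder} holds with $\gamma\in(0,1/2)$, and $f(x)-A|x|^\gamma$ is Lipschitz on $[-1,1]$ for some $A\neq0$.
\end{assumption}

One such density is proportional to $(1+|x|^\gamma)e^{-|x|}$. The Fisher information is infinite, so the low-dimensional optimal variance tends to zero as $K\to\infty$ and does not reveal the best accuracy. Put
\[
J=\frac{2A^2}{\pi f(0)}\,\Gamma^2(1+\gamma)\sin^2\Big(\frac{\pi\gamma}{2}\Big)\Gamma\Big(\frac12-\gamma\Big),
\qquad H_0=\frac{F(0)\{1-F(0)\}}{f^2(0)} .
\]

\begin{theorem}\label{exact}
Under Assumption \ref{cusp}, as $\kappa\to0$,
\[
v_Q\sim\frac{\kappa}{I(\kappa H_0)}\sim J^{-1}H_0^{1/2-\gamma}\,\kappa^{3/2-\gamma},
\qquad v_*\sim(\kappa/J)^{2/(1+2\gamma)} .
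\]
Two levels, depending on $\kappa$, suffice to attain the order $\kappa^{3/2-\gamma}$.
\end{theorem}

Since $3/2-\gamma<2/(1+2\gamma)$, the ratio $v_Q/v_*$ diverges. To interpret the first formula, note that the regression quantile at the cusp has squared error about $\kappa H_0$. One optimal scoring step turns an error $v$ into $\kappa/I(v)$, and $v_*$ is a fixed point of this map. Hence the best combination of all regression quantiles is worth one scoring step, to first order.

\section{Conclusion and discussion}\label{seccon}
For normal predictors and $q/n\to\kappa\in(0,1)$, we have established three limits of weighted quantile regression:
\begin{enumerate}[label=(\alph*),nosep]
\item it is inefficient for every bounded error density with finite variance;
\item under Assumption \ref{holder} and for small $\kappa$, its squared error is at least of order $\kappa^2/\omega^2(\kappa^{1/2})$;
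\item under Assumption \ref{cusp} this order is attained, and the best constant is known.
\end{enumerate}

As in \citet{DMC20}, the levels are fixed while $n\to\infty$, and only afterwards may their number grow. Similarly, $\kappa\to0$ is taken after $n\to\infty$. We do not treat levels that vary with $n$ or non-normal predictors, and Theorem \ref{strict} does not give the numerical size of the gap. Densities with jumps are covered by Theorem \ref{strict} but not by Theorem \ref{resolution}, whose proof uses the H\"older condition to keep different quantile fits in order.

\section*{Appendix}
By equivariance we take $\vt=0$, so that $Y=(Y_1,\ldots,Y_n)\tr$ is the vector of errors. Let $X$ be the design matrix. Besides Dudley's entropy bound and Gaussian concentration, we use two published results.

The first is Gordon's inequality \citep{Gor88}, in the form given by \citet{TOH15}. Let $\theta$ and $u$ range over compact subsets of $\R^q$ and $\R^n$, let $\varphi$ be continuous, and let $\mathbf g$ and $\mathbf h$ be independent standard normal vectors. Then, for every $z$,
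\begin{equation}\label{gordon}
\pr[\min_\theta\max_u\{\varphi(u)-u\tr X\theta\}<z]\leq
2\,\pr[\min_\theta\max_u\{\varphi(u)+\|\theta\|\mathbf g\tr u+\|u\|\mathbf h\tr\theta\}\leq z].
\end{equation}

The second is state evolution \citep{BM11,JM13}; see \citet[Section 3]{GB23} for several sequences and several times, applied conditionally on the errors. Let $g_k^t$ be Lipschitz and piecewise continuously differentiable, with $g_k^{-1}=0$. Let $\theta_1^0,\ldots,\theta_K^0$ be nonzero deterministic vectors with a fixed Gram matrix. Define centered jointly normal variables, independent of $\e$, by $E(Z_k^0Z_l^0)=(\theta_k^0)\tr\theta_l^0$, $E(Z_k^0Z_l^{t+1})=0$ and
\begin{equation}\label{se}
E(Z_k^{s+1}Z_l^{t+1})=\kappa E\{g_k^s(\e+Z_k^s)g_l^t(\e+Z_l^t)\}.
\end{equation}
Suppose that $E\{(g_k^t)'(\e+Z_k^t)\}=1$ for $t\geq0$, and put
\begin{equation}\label{amp}
y_k^t=Y-X\theta_k^t+\kappa g_k^{t-1}(y_k^{t-1}),\qquad
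\theta_k^{t+1}=\theta_k^t+n^{-1}X\tr g_k^t(y_k^t),
\end{equation}
with functions applied componentwise. Then $(\theta_k^s)\tr\theta_l^t\to E(Z_k^sZ_l^t)$ in probability. Moreover, the average over $i$ of a Lipschitz function of finitely many $y_{ki}^t$, or of its square, tends in probability to the expectation in which $y_{ki}^t$ is replaced by $\e+Z_k^t$.

We write $r_\tau=v_\tau^{1/2}$ and $\lambda_\tau=b_\tau-a_\tau$. For finitely many real coefficients, let $Z_w=\sum w_\tau Z_\tau$ and $G_w=\sum w_\tau G_\tau$. Equations (\ref{single}) and (\ref{joint}) give
\begin{equation}\label{iso}
E\{g_\tau'(\e+Z_\tau)\}=1,\qquad \|Z_w\|^2=\kappa\|G_w\|^2 .
\end{equation}
We often use the identity $\int hs_vf_v=\int h'f_v$ for Lipschitz $h$.

\pf{Remark \ref{attain}}
The function $vI(v)=E\{E^2(\xi\mid\e+v^{1/2}\xi)\}$ is continuous. It tends to zero as $v\to0$, because the law of $(\xi,\e+v^{1/2}\xi)$ tends to that of $(\xi,\e)$ in total variation. The Cram\'er--Rao inequality gives
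\begin{equation}\label{cr}
vI(v)\geq v/\{v+\var(\e)\}.
\end{equation}
These facts prove the first claim.

Run (\ref{amp}) with $K=1$, $g^t(y)=y$ and $\|\theta^0\|^2=\kappa E(\e^2)/(1-\kappa)$. By (\ref{se}), the variance of $Z^t$ is constant and $\|Z^{t+1}-Z^t\|^2$ decays like $\kappa^t$. The singular values of $n^{-1/2}X$ stay bounded away from zero and infinity. Letting $n\to\infty$ and then $t\to\infty$, we see that $(\theta^t,n^{-1/2}y^t)$ approaches
\[
\big(\hvt_{\rm LS},\ n^{-1/2}(1-\kappa)^{-1}(Y-X\hvt_{\rm LS})\big),
\]
where $\hvt_{\rm LS}=(X\tr X)^{-1}X\tr Y$. Finitely many further steps of (\ref{amp}) are Lipschitz in this pair. Hence state evolution also describes the equivariant estimator that starts from it. At variance $v$ we may choose a smooth $g$ approximating $s_v/I(v)$, so that the next variance is arbitrarily close to $\kappa/I(v)$. Since $v-\kappa/I(v)$ is positive and continuous for $v>v_*$, finitely many steps lead below $v_*+\eta$.

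\pf{Theorem \ref{limit}}
The convex program in Step 1 follows an idea of \citet{BK23}. The combination of (\ref{gordon}) and (\ref{amp}) in Step 3 is also used by \citet{Vil25}.

\emph{Step 1: one level.} Fix $\tau$ and omit it from the notation. For $s\geq0$ let
\[
D(s)=\min\{E\ell(\e+s\xi-\beta-V):\ \beta\in\R,\ \|V\|\leq\kappa^{1/2}s\},
\]
where $V$ is a function of $(\e,\xi)$. Put $T=s\xi-\beta$, so that $E(T^4)\leq3\|T\|^4$. Testing $T-V$ against $T1(|T|\leq L\|T\|)$ gives
\[
L\,E|T-V|\geq(1-3L^{-2}-\kappa^{1/2})\|T\|.
\]
With $L$ large, this shows that the objective is coercive. It is also convex and continuous. Its minimum is thus attained, both for fixed $s$ and jointly in $(s,\beta,V)$. Take $F(\beta)=\tau$ and $V$ proportional to $\ell'(\e-\beta)$, with norm $\kappa^{1/2}s$. The objective then has derivative $-\{\kappa\tau(1-\tau)\}^{1/2}$ at $s=0$. A joint minimizer therefore has $s>0$.

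For fixed $s>0$, the Kuhn--Tucker conditions provide a centered variable $\zeta\in\partial\ell(\e+s\xi-\beta-V)$ that is a nonnegative multiple of $V$. If $\zeta=0$, then $V=\e+s\xi-\beta$, which contradicts $\|V\|<s$. So $\zeta=V/\lambda$ for some $\lambda>0$, and the constraint is active. With $a=\beta-(1-\tau)\lambda$ and $b=\beta+\tau\lambda$, this means that
\begin{equation}\label{crit}
V=[\e+s\xi]_a^b-\beta,\qquad E(V)=0,\qquad\|V\|^2=\kappa s^2.
\end{equation}
Let $P=\pr(a<\e+s\xi<b)$, so that $E(\xi V)=sP$. In the joint problem, the condition for $s$ adds the equation $E(\xi V)=\kappa s$. Thus (\ref{single}) has a solution, with $v=s^2$.

If (\ref{crit}) holds and $(t,\beta',V')$ is feasible, the subgradient inequality gives
\begin{align}
&E\ell(\e+t\xi-\beta'-V')-E\ell(\e+s\xi-\beta-V)\notag\\
&\hspace{3cm}\geq\lambda^{-1}\{(t-s)s(P-\kappa)+\kappa st-E(VV')\}.\label{subgrad}
\end{align}
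Here $\kappa st-E(VV')\geq0$. Suppose that equality holds and that $V'$ also has the form (\ref{crit}), with parameters $t,a',b'$. Then $V/s=V'/t$. Comparing the kinks in $\xi$, we get $(a-\e)/s=(a'-\e)/t$ almost surely, and likewise for $b$. Hence $(s,a,b)=(t,a',b')$. It follows that the solution of (\ref{single}) is unique, and that $D(t)>D(r)$ for every positive $t\neq r=v^{1/2}$.

Finally, apply (\ref{subgrad}) to the minimizers at $s>r$ and $t=r$. This yields $P>\kappa$. But $P=E\{Vs_{s^2}(\e+s\xi)\}\leq\{\kappa s^2I(s^2)\}^{1/2}$. Therefore $s^2I(s^2)>\kappa$ for all $s>r$, and so $v_\tau\geq v_*$.

\emph{Step 2: two levels.} Let $\mathrm{He}_m$ be the orthonormal Hermite polynomials, and expand
\[
\bar g_\tau=(\kappa/v_\tau)^{1/2}g_\tau(\e+r_\tau\xi)=\sum_{m\geq0}\bar g_{\tau m}(\e)\mathrm{He}_m(\xi),
\qquad p_m=\|\bar g_{\tau m}\|^2 .
\]
Put $\mu(x)=E[x+Z_\tau]_{a_\tau}^{b_\tau}$ and $\pi(x)=\mu'(x)=\pr(a_\tau<x+Z_\tau<b_\tau)$. By (\ref{single}), $E\pi(\e)=\kappa$ and
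\begin{equation}\label{pm}
\sum p_m=\sum mp_m=1,\qquad p_0=\frac{\var\{\mu(\e)\}}{\kappa v_\tau},\qquad p_1=\frac{E\pi^2(\e)}{\kappa}<1 .
\end{equation}
Equation (\ref{joint}) says that the correlation of $Z_\tau$ and $Z_\sigma$ is a fixed point of
\[
\Phi_{\tau\sigma}(x)=\sum_mE(\bar g_{\tau m}\bar g_{\sigma m})x^m .
\]
By (\ref{pm}) and the Cauchy--Schwarz inequality, this function maps $[-1,1]$ into itself, and $|\Phi_{\tau\sigma}'|<1$ on $(-1,1)$. It therefore has a unique fixed point, which attracts every orbit. For $\sigma=\tau$ that point is one. Now take $g_k^t=g_{\tau_k}$ in (\ref{se}), and start from any covariance matrix with diagonal $(v_{\tau_k})$. The diagonal is preserved. The covariance matrix of $(Z_k^t)_k$ converges to the unique solution $\Sigma$, which is thus nonnegative definite. Also $\|Z_k^t-Z_k^{t-1}\|\to0$.

\emph{Step 3: convergence.} Again fix one level. Linear programming duality gives
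\[
L_n(\theta)=n^{-1}\min_\beta\sum_i\ell(Y_i-\beta-X_i\tr\theta)=n^{-1}\max_uu\tr(Y-X\theta),
\]
where $u\in[\tau-1,\tau]^n$ and $\one\tr u=0$. Apply (\ref{gordon}) on the sphere $\|\theta\|=s>0$. The variable on its right side is $\max_u\{u\tr(Y+s\mathbf g)-s\|\mathbf h\|\|u\|\}$. Let $u_i$ be $V/\lambda$ from (\ref{crit}), evaluated at $(Y_i,\mathbf g_i)$. Shrinking either the positive or the negative entries by a factor $1-o_p(1)$ makes $u$ feasible. Its value, divided by $n$, tends to $\lambda^{-1}E\{V(\e+s\xi-\beta-V)\}=D(s)$. Hence
\[
\min_{\|\theta\|=s}L_n(\theta)\geq D(s)-o_p(1).
\]
The iterates (\ref{amp}) associated with Step 2 satisfy $\|\theta^t\|\to r$ and
\[
L_n(\theta^t)\leq E\ell\{\e+Z^t-\beta-\kappa g(\e+Z^{t-1})\}+o_p(1).
\]
The expectation tends to $D(r)$ as $t\to\infty$. Fix $\eta\in(0,r)$, and take $t$ so large that it is below both $D(r-\eta)$ and $D(r+\eta)$. With probability tending to one, the convex set $\{L_n\leq L_n(\theta^t)\}$ then lies between the spheres of radii $r\pm\eta$. This set contains $\theta^t$, $\hvt_\tau$ and their midpoint. The parallelogram law gives $\|\hvt_\tau-\theta^t\|^2\leq16r\eta$. Doing this at each of the $K$ levels and using Step 2 proves the convergence of the inner products.

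\emph{Step 4: a common component.} Start (\ref{se}) from $v_*\one\one\tr+\mathrm{diag}(v_{\tau_k}-v_*)$. Suppose that the covariance matrix at time $t$ dominates $v_*\one\one\tr$. We may then write $Z_k^t=Z_*+V_k$, where $Z_*\sim N(0,v_*)$, $(V_k)$ and $\e$ are independent. For all real $w$,
\[
E\Big\{s_{v_*}(\e+Z_*)\sum_kw_kg_{\tau_k}(\e+Z_k^t)\Big\}=\one\tr w .
\]
By the Cauchy--Schwarz inequality and $\kappa/I(v_*)=v_*$, the domination also holds at time $t+1$. It passes to the limit. We may therefore construct the whole process as
\begin{equation}\label{common}
Z_\tau=Z_*+V_\tau,
\end{equation}
where $Z_*\sim N(0,v_*)$, the Gaussian process $(V_\tau)$ and $\e$ are independent.

Suppose that $Z_w=0$. Then $G_w=0$ by (\ref{iso}), so $y\mapsto\sum w_\tau g_\tau(y+V_\tau)$ vanishes identically, almost surely. Distinct levels have $\|Z_\tau-Z_\sigma\|>0$. Otherwise (\ref{iso}) would give $g_\tau=g_\sigma$, and $g_\tau$ determines $\tau$. The kinks $a_\tau-V_\tau$ and $b_\tau-V_\tau$ are thus almost surely distinct, which forces $w=0$. So $\Sigma$ is positive definite, and the convergence of the minimum over $w$ follows from Step 3.

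\emph{Step 5: bounds that are uniform in the level.} By (\ref{pm}), $p_0=\sum_{m\geq2}(m-1)p_m\geq(1-p_1)/2$. Equivalently,
\begin{equation}\label{vupper}
1-\kappa\leq\kappa^{-1}\var\{\pi(\e)\}+2(\kappa v_\tau)^{-1}\var\{\mu(\e)\}.
\end{equation}
We have $0\leq\mu'\leq1$, and $(\pi')^2\leq\pi/v_\tau$ by the Cauchy--Schwarz inequality. Hence $v_\tau\leq3\var(\e)/\{\kappa(1-\kappa)\}$. Next, split $\kappa=\int\mu'f$ according to whether $|\mu-E\mu(\e)|\leq t$. This gives $\kappa\leq2Mt+t^{-2}\var\{\mu(\e)\}$. Taking $t=\kappa/(4M)$, we get $p_0v_\tau\geq\kappa^2/(32M^2)$. Thus $v_\tau$, $1/v_\tau$ and $1/p_0$ are all at most $C\{\kappa(1-\kappa)\}^{-3}$.

Introduce the variables
\[
u_\tau=\lambda_\tau^{-1}\big([\e+Z_\tau]_{a_\tau}^{b_\tau}-a_\tau\big)=1-\tau+\kappa G_\tau/\lambda_\tau\in[0,1].
\]
They are the limiting analogues of the regression rank scores of \citet{GJ92}. If $b_\tau\to\infty$ along a sequence of levels, then $\pr(\e+Z_\tau>a_\tau)\to\kappa$. So $a_\tau$ stays bounded, and $1-\tau=E(u_\tau)\to0$. Together with the symmetric argument, this shows that for every $t\in(0,1)$,
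\begin{equation}\label{ends}
\sup_{\tau\leq t}b_\tau<\infty,\qquad\inf_{\tau\geq t}a_\tau>-\infty .
\end{equation}
By compactness and uniqueness, $(v_\tau,a_\tau,b_\tau)$ is continuous in $\tau$, and $\Sigma_{\tau\sigma}$ is continuous in $(\tau,\sigma)$. Any finite set of levels can be approximated from the grid $k/(K+1)$. This proves the last assertion of the theorem.

\medskip
The remaining proofs need control of the whole process $(Z_\tau)$.

\begin{lemma}\label{entropy}
Under Assumption \ref{basic}, for $0<\eta<1$, the set $\{Z_\tau:0<\tau<1\}$ can be covered by $[C/\{\kappa(1-\kappa)\eta\}]^C$ balls of radius $\eta$ in $L^2$. The constant $C$ depends only on upper bounds for $f$ and $\var(\e)$.
\end{lemma}

\pf{Lemma \ref{entropy}}
For $x\in[0,1]$ and $m\geq1$ we have $x^m-1+m(1-x)\geq(m-1)(1-x)^2$. So (\ref{pm}) gives $\Phi_{\tau\tau}(x)\geq x+p_0(1-x)^2$. The functions $\bar g_{\tau0}$ are centered and nondecreasing, whence $\Phi_{\tau\sigma}(0)\geq0$. The fixed point $x$ of $\Phi_{\tau\sigma}$ therefore lies in $[0,1]$, and
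\[
2x=2\Phi_{\tau\sigma}(x)\geq\Phi_{\tau\tau}(x)+\Phi_{\sigma\sigma}(x)-\|\bar g_\tau-\bar g_\sigma\|^2 .
\]
Since $\|Z_\tau/r_\tau-Z_\sigma/r_\sigma\|^2=2(1-x)$, we obtain
\[
\|Z_\tau/r_\tau-Z_\sigma/r_\sigma\|^4\leq2\|\bar g_\tau-\bar g_\sigma\|^2/\inf_\tau p_0 .
\]
By the bounds of Step 5, it suffices to find polynomially many balls covering the centered variables $[y]_a^b-E[y]_a^b$, where $y=\e+r\xi$. These are $1$-Lipschitz in $r$, so we may restrict $r$ to a grid. Write $[y]_a^b=y-(y-b)_++(a-y)_+$. Nondecreasing functions of $y$ are nonnegatively correlated, and so, for $b<b'$,
\[
\var\{(y-b)_+-(y-b')_+\}\leq\var\{(y-b)_+\}-\var\{(y-b')_+\}.
\]
Hence $1+\var(y)/\eta^2$ balls cover the centered family indexed by $b$. The same holds for $a$.

\pf{Theorem \ref{strict}}
By (\ref{common}), $\|Z_w\|^2=v_*+\|Z_w-Z_*\|^2$ when $\one\tr w=1$, so $v_Q\geq v_*$. Put $G_*=s_{v_*}(\e+Z_*)/I(v_*)$. Then
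\[
\kappa E(G_*G_\tau)=v_*=E(Z_*Z_\tau),\qquad\kappa E(G_*^2)=v_*=E(Z_*^2).
\]
The isometry (\ref{iso}) thus extends to the pair $(Z_*,G_*)$. The function $s_{v_*}$ is real analytic and not constant, so each of its level sets is countable.

Suppose that $v_Q=v_*$. Then $Z_{w_j}\to Z_*$ in $L^2$ for some sequence of weight vectors $w_j$, and hence $G_{w_j}\to G_*$. After passing to a subsequence, the convergence is almost sure. Restrict attention to the countably many levels involved, and define
\[
E_+=\{\e+Z_\tau>b_\tau\text{ for all }\tau\leq1/2\},\qquad
E_-=\{\e+Z_\tau<a_\tau\text{ for all }\tau>1/2\}.
\]
Lemma \ref{entropy} and Dudley's bound show that $\sup_\tau|V_\tau|<\infty$ almost surely. By (\ref{ends}) and the independence of $Z_*$, both events have positive probability.

Let $\mathcal F$ be the $\sigma$-field generated by $\e$ and $\{Z_\tau:\tau>1/2\}$. On $E_+$, each $G_\tau$ with $\tau\leq1/2$ is constant. So $G_*$ agrees on $E_+$, almost surely, with an $\mathcal F$-measurable variable $W$. Given $\mathcal F$, the variable $Z_*$ is normal. Its conditional variance is its squared distance from the closed span of $\{Z_\tau:\tau>1/2\}$. If this variance were positive, we would have $\pr(G_*=W\mid\mathcal F)=0$. Hence $Z_*$ belongs to that span.

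By the isometry, $G_*$ belongs to the closed span of $\{G_\tau:\tau>1/2\}$. Every element of this span is almost surely constant on $E_-$. Thus the law of $G_*$ has an atom. This is impossible, because $\e+Z_*$ has a density and the level sets of $s_{v_*}$ are countable.

\medskip
From now on Assumption \ref{holder} holds and $\kappa$ is small. Up to the end of the proof of Theorem \ref{resolution}, constants depend only on $\gamma$ and $C_0$, and never on the levels or weights. A quantity is called negligible if it is $O(\kappa^L)$ for every $L$. Part (a) of the assumption says that $\log\{F/(1-F)\}$ has slope between $C_0^{-1}$ and $C_0$, and bounds its value at zero. It follows that $f$, $F$ and $1-F$ are all at least $ce^{-C|x|}$.

Fix a small constant $\tau_0$, and call the levels in $[\tau_0,1-\tau_0]$ central. Put $\delta=\kappa^{1-\gamma/2}$. For a finite set $\mathcal T$ of levels, let $N$ be the maximum of the variables
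\[
\frac{|Z_\tau-Z_\sigma|}{\delta+|\beta_\tau-\beta_\sigma|},\quad\frac{|Z_\tau|}{\kappa^{1/4}}\quad(\tau,\sigma\text{ central}),
\qquad\frac{|Z_\tau|}{\mathrm{dist}([a_\tau,b_\tau],[-3,3])}\quad(\tau\text{ not central}),
\]
over $\tau,\sigma\in\mathcal T$.

\begin{lemma}\label{geometry}
For central levels, $\lambda_\tau$ and $v_\tau$ lie between $c\kappa$ and $C\kappa$, the values $\beta_\tau$ cover $[-5,5]$, and
\begin{equation}\label{near}
\|Z_\tau-Z_\sigma\|\leq C\kappa^{1/2+\gamma/8}\qquad\text{if }|\beta_\tau-\beta_\sigma|\leq2\kappa^{1/4}.
\end{equation}
Moreover, $\pr(N\geq1/20)$ is negligible, uniformly in $\mathcal T$.
\end{lemma}

\pf{Lemma \ref{geometry}}
The error is a Lipschitz image of a logistic variable, so it satisfies the Poincar\'e inequality $\var\{h(\e)\}\leq CE\{h'(\e)^2\}$. Applying this to $\pi$ and $\mu$ in (\ref{vupper}) gives $v_\tau\leq C$ for all $\tau$. For an independent copy $\tilde\e$ we also have
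\[
E|h(\e)-h(\tilde\e)|\leq2\int|h'|F(1-F)\leq CE|h'(\e)|,
\]
and the same holds for $Z_\tau$. Applying these two inequalities in turn to $u_\tau\in[0,1]$ gives $\var(u_\tau)\leq C\kappa/\lambda_\tau$. In addition, (\ref{single}) implies
\begin{equation}\label{uvar}
v_\tau=\lambda_\tau^2\var(u_\tau)/\kappa,\qquad
0\leq\tau(1-\tau)-\var(u_\tau)\leq\kappa/4,\qquad\lambda_\tau\geq\kappa/M,
\end{equation}
and
\begin{equation}\label{level}
|\pr(\e+Z_\tau<x)-\tau|\leq\kappa\qquad(a_\tau\leq x\leq b_\tau).
\end{equation}
We conclude that $v_\tau\leq C\kappa/\{\kappa+\tau(1-\tau)\}$ for all levels. For central levels we get the stated orders and $F(\beta_\tau)=\tau+O(\kappa^{1/2})$. By continuity, the values $\beta_\tau$ cover $[-5,5]$ if $\tau_0$ is small.

Next consider the residual $R_\tau=\e+Z_\tau-\beta_\tau-\kappa G_\tau$. If $R_\tau>0$ then $u_\tau=1$, and if $R_\tau<0$ then $u_\tau=0$. By Stein's identity and (\ref{joint}), $Z_\tau-\kappa G_\tau$ is orthogonal to every $u_\sigma$. Therefore
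\[
E\{(|R_\tau|+|R_\sigma|)|u_\tau-u_\sigma|\}=E\{(R_\tau-R_\sigma)(u_\tau-u_\sigma)\}=(\beta_\sigma-\beta_\tau)(\sigma-\tau).
\]
Put $d=|\beta_\tau-\beta_\sigma|$ and $\Delta=E|u_\tau-u_\sigma|\geq|\tau-\sigma|$. Since $\pr(|R_\tau|\leq t)\leq\kappa+2Mt$, we have $\Delta\leq\kappa+2Mt+d\Delta/t$ for all $t>0$. Hence $\Delta\leq2\kappa+8Md$.

Let $\tau$ and $\sigma$ be central, and put $e=|\lambda_\tau-\lambda_\sigma|/\kappa$. By the mean value theorem,
\begin{equation}\label{height}
\kappa/\lambda_\tau=Ef(x_\tau+r_\tau\xi)\qquad\text{for some }x_\tau\in[a_\tau,b_\tau].
\end{equation}
The H\"older condition gives $e\leq C(\kappa^{\gamma/2}+d^\gamma)$. It also shows that both partial derivatives of $Ef(x+r\xi)$ are $O(r^{\gamma-1})$. By (\ref{uvar}), $|r_\tau-r_\sigma|\leq C\kappa^{1/2}(e+\kappa+d)$. So $e\leq C\kappa^{(\gamma-1)/2}(\kappa+d+\kappa^{1/2}e)$, and absorbing the last term gives $e\leq C\kappa^{(\gamma-1)/2}(\kappa+d)$. Now (\ref{iso}) implies
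\[
\|Z_\tau-Z_\sigma\|\leq C\kappa^{1/2}(\Delta^{1/2}+e).
\]
The first bound on $e$ yields (\ref{near}). The second yields $\|Z_\tau-Z_\sigma\|\leq C\kappa^{\gamma/4}(\delta+d)$.

Let $\tau<\tau_0$ and $t=\tau+\kappa$. By (\ref{level}), $F(b_\tau)\leq2t$. For small $\tau_0$, the distance from $[a_\tau,b_\tau]$ to $[-3,3]$ is thus at least $c\log(1/t)$. Since $r_\tau\leq C(\kappa/t)^{1/2}$ and $t^{1/2}\log(1/t)$ increases for small $t$, the ratio of $r_\tau$ to this distance is at most $C/\log(1/\kappa)$. Levels above $1-\tau_0$ are symmetric.

Thus $N$ is a maximum of absolute values of centered normal variables whose standard deviations are at most $C/\log(1/\kappa)$. Each has the form $z(Z_\tau-Z_\sigma)$ or $zZ_\tau$ with $0\leq z\leq1/\kappa$. By Lemma \ref{entropy}, they are covered by $(\kappa\eta)^{-C}$ balls of radius $\eta$. Dudley's bound gives $E(N)\leq C\{\log(1/\kappa)\}^{-1/2}$. Gaussian concentration then gives $\pr(N\geq1/20)\leq\exp(-c\log^2\kappa)$.

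\medskip
Choose central levels $t_j$ with $\beta_{t_j}=j\delta$ for $|j|\leq j_0=\lceil4/\delta\rceil$, and add them to $\mathcal T$. Let $\mathcal T_j$ consist of the central levels in $\mathcal T$ with $|\beta_\tau-j\delta|\leq3\delta$. Let $U_j$ be the element of least norm in the affine hull of $\{Z_\tau:\tau\in\mathcal T_j\}$, and let $\rho_j=\|U_j\|$. Define $U$ and $\rho$ in the same way from all of $\mathcal T$. These norms are positive by (\ref{common}) and at most $C\kappa^{1/2}$, and
\begin{equation}\label{proj}
E(U_jZ_\tau)=\rho_j^2\quad(\tau\in\mathcal T_j),\qquad E(UZ_\tau)=\rho^2\quad(\tau\in\mathcal T).
\end{equation}
The next lemma says that almost nothing is gained by combining levels within one of the sets $\mathcal T_j$.

\begin{lemma}\label{local}
For $|j|\leq j_0$ we have $\|U_j-Z_{t_j}\|\leq C\kappa^{1/2+\gamma/8}$.
\end{lemma}

\pf{Lemma \ref{local}}
Write $U_j=Z_w$ and $t=t_j$. Let $A_1$ be the event that $u_\tau=1$ for all $\tau\in\mathcal T_j$, let $A_0$ be the event that all these variables are zero, and let $A'$ be the remaining event. On $A'\cap\{N\leq1/10\}$ we have $|\e+Z_t-j\delta|\leq4\delta$. Hence
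\[
\pr(A')\leq C\delta,\qquad\pr(A_0)=t+O(\delta),\qquad\pr(A_1)=1-t+O(\delta).
\]
The variable $G_w$ equals a constant $k_0$ on $A_0$ and a constant $k_1$ on $A_1$. In particular, $|k_0|+|k_1|\leq C\|G_w\|$. So $W=G_w-k_0-(k_1-k_0)u_t$ vanishes outside $A'$, and $\|W\|\leq C\|G_w\|=C\rho_j\kappa^{-1/2}$.

Let $S=s_{\rho_j^2}(\e+U_j)$. By (\ref{proj}), $Z_\tau-U_j$ is independent of $(\e,U_j)$ for $\tau\in\mathcal T_j$. Thus $E(SG_\tau)=1$ for these levels, and
\[
1=(k_1-k_0)\kappa/\lambda_t+E(SW).
\]
On $A'\cap\{N\leq1/10,\ |U_j|\leq1\}$ we have $|\e+U_j|\leq6$, and so $|S|\leq C\rho_j^{\gamma-1}$ by the H\"older condition. The rest of $A'$ has negligible probability. Also $E(S^4)\leq3\rho_j^{-4}$, because $S=\rho_j^{-2}E(U_j\mid\e+U_j)$. Consequently
\[
|E(SW)|\leq C\rho_j^\gamma(\delta/\kappa)^{1/2}+O(\kappa)\leq C\kappa^{\gamma/4}.
\]
Using (\ref{uvar}), we obtain
\[
\rho_j^2\geq\kappa\{k_0^2\pr(A_0)+k_1^2\pr(A_1)\}\geq\kappa(k_1-k_0)^2\pr(A_0)\pr(A_1)\geq(1-C\kappa^{\gamma/4})v_t .
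\]
The lemma follows, since $\|U_j-Z_t\|^2=v_t-\rho_j^2$.

\medskip
For weights $w$ on $\mathcal T$ with $\one\tr w=1$, and for nonrandom $x$, put
\[
G(x)=\sum_\tau w_\tau g_\tau(x+Z_\tau),\qquad m(x)=E\{G(x)\},\qquad B(x)=\|G(x)\|.
\]
Then $m$ is bounded and smooth, $|m|\leq B$, $\int m'f=1$ and $\int B^2f=\|G_w\|^2$.

\begin{lemma}\label{interp}
For $0<t\leq1$ we have $\omega(t)\leq Ct^\gamma$ and
\begin{equation}\label{kfun}
1\leq C\omega(t)\Big[t^{-1}\|G_w\|+\Big\{\int_{-3}^3(m')^2\Big\}^{1/2}\Big].
\end{equation}
Furthermore, $\rho\geq c\kappa^{1/(2\gamma)}$.
\end{lemma}

\pf{Lemma \ref{interp}}
Let $\chi$ be smooth, equal to one on $[-3/2,3/2]$ and supported in $[-2,2]$. The function $\chi f$ is H\"older with compact support, and $(1-\chi)f$ has a square integrable derivative. This gives the bound on $\omega$. Put $h(x)=t^{-1}\int_0^t(\chi f)(x+s)\,ds$. Then $\|\chi f-h\|_2+t\|h'\|_2\leq C\omega(t)$, and
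\[
1=\int m'(\chi f-h)-\int mh'-\int m\{(1-\chi)f\}' .
\]
The first two integrands vanish outside $[-3,3]$, and $f\geq c$ on this interval. The last integral is at most $C\|G_w\|$ in absolute value, by Assumption \ref{holder}(c). This proves (\ref{kfun}).

If $Z_w=U$, then (\ref{proj}) and Stein's identity give $m'(x)=\rho^{-2}E\{G(x)U\}$, so that $|m'|\leq B/\rho$. Taking $t=\rho$ in (\ref{kfun}) yields $1\leq C\rho^\gamma\kappa^{-1/2}$.

\medskip
The key step is to improve the bound $|m'|\leq B/\rho$ to $|m'|\leq C\kappa^{-1/2}B$. For Theorem \ref{exact} we need a more precise statement.

\begin{lemma}\label{transport}
Fix a central level $\sigma$ and put $m_k(x)=E\{G(x)\mathrm{He}_k(Z_\sigma/r_\sigma)\}$, so that $m_0=m$. If $|x|\leq3$ and $|x-\beta_\sigma|\leq\kappa^{1/4}$, then for each $k\geq0$,
\[
|r_\sigma m_k'(x)-(k+1)^{1/2}m_{k+1}(x)|\leq C_k\kappa^{\gamma/9}B(x),
\]
where $C_k$ may also depend on $k$.
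\end{lemma}

\pf{Lemma \ref{transport}}
We may assume that $\sigma\in\mathcal T$. Regard all variables as functions of $x$ and $Z=(Z_\tau)_{\tau\in\mathcal T}$. Let $\partial_j$ be the derivative with respect to $Z$ in the direction $\rho_j^{-2}E(U_jZ)$. By (\ref{proj}), the coordinates of this direction in $\mathcal T_j$ are exactly one. Let $\partial$ be the derivative in the direction $\one$. For locally Lipschitz $h$ whose gradient has polynomial growth, Stein's identity gives
\begin{equation}\label{stein}
E(\partial_jh)=\rho_j^{-2}E(hU_j),\qquad E(\partial h)=\rho^{-2}E(hU).
\end{equation}

Let $\Theta=[2-20N]_0^1$, which is one when $N\leq1/20$ and zero when $N\geq1/10$. Let $\Lambda$ be smooth and nondecreasing, with $\Lambda=0$ on $(-\infty,0]$ and $\Lambda=1$ on $[1,\infty)$. Put
\[
z_j=(x+Z_{t_j}-j\delta)/\delta,\qquad\phi_j=\Lambda(z_j)-\Lambda(z_{j+1})\qquad(-j_0\leq j<j_0),
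\]
with $z_{j_0}$ defined by the same formula. We claim that, almost everywhere on $\{N<1/10\}$,
\begin{equation}\label{partition}
\phi_j\geq0,\qquad\sum_j\phi_j=1,\qquad\sum_j\partial_j\phi_j=0,\qquad\phi_j\,\partial_jG=\phi_j\,\partial_xG .
\end{equation}
On this set $z_j-z_{j+1}\in[0.8,1.2]$, $z_{-j_0}>1$ and $z_{j_0}<0$. This gives the first two relations. Since $t_j,t_{j+1}\in\mathcal T_j$, we have $\partial_j\phi_j=\partial_x\phi_j$, and the third relation follows from the second.

For the fourth, suppose that $\phi_j\neq0$, so that $|z_j|\leq2.2$. A level $\tau$ contributes to the derivatives of $G$ only if $x+Z_\tau\in[a_\tau,b_\tau]$. By the definition of $N$, such a level is central. Since $\lambda_\tau\leq0.1\delta$, it satisfies
\[
|\beta_\tau-j\delta|\leq2.3\delta+|Z_\tau-Z_{t_j}|\leq2.4\delta+0.1|\beta_\tau-j\delta| .
\]
Hence $\tau\in\mathcal T_j$, which proves (\ref{partition}). These relations are exact for every $w$.

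Write $\zeta=Z_\sigma/r_\sigma$ and $\varphi=\mathrm{He}_k(\zeta)$. Since $\partial G=\partial_xG$, relations (\ref{partition}) and (\ref{stein}) give
\begin{align}
m_k'(x)&=\sum_jE(\Theta\varphi\phi_j\,\partial_jG)+E\{(1-\Theta)\varphi\,\partial G\}\notag\\
&=E\Big\{G\Theta\sum_j\phi_j(\rho_j^{-2}U_j\varphi-\partial_j\varphi)\Big\}+E(GW),\label{identity}
\end{align}
where
\[
W=\rho^{-2}U(1-\Theta)\varphi-\partial\{(1-\Theta)\varphi\}-\varphi\sum_j\phi_j\partial_j\Theta .
\]
The variable $W$ vanishes on $\{N<1/20\}$. Since $\rho_j\geq\rho\geq c\kappa^{1/(2\gamma)}$, its fourth moment is at most $C_k\kappa^{-C}$. By Lemma \ref{geometry}, $\|W\|$ is negligible.

If $\Theta\phi_j\neq0$, then $|j\delta-x|\leq2.2\delta+|Z_{t_j}|\leq\kappa^{1/4}$. For the indices with $|j\delta-x|\leq\kappa^{1/4}$, Lemma \ref{local} and (\ref{near}) give $\|U_j-Z_\sigma\|\leq C\kappa^{1/2+\gamma/8}$. So the normal variables $e_j=r_\sigma\rho_j^{-2}U_j-\zeta$ satisfy $\|e_j\|\leq C\kappa^{\gamma/8}$. Also $r_\sigma\partial_j\zeta=1+E(e_j\zeta)$. The Hermite recurrence now gives
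\[
r_\sigma(\rho_j^{-2}U_j\varphi-\partial_j\varphi)=(k+1)^{1/2}\mathrm{He}_{k+1}(\zeta)+e_j\mathrm{He}_k(\zeta)-E(e_j\zeta)\mathrm{He}_k'(\zeta).
\]
There are at most $C/\kappa$ such indices, so $\max_j|e_j|$ has $L^4$ norm at most $C\kappa^{\gamma/8}\log^{1/2}(1/\kappa)$. Insert the last display into (\ref{identity}), and use the first two relations in (\ref{partition}). As $\|(1-\Theta)\mathrm{He}_{k+1}(\zeta)\|$ is negligible, the Cauchy--Schwarz inequality completes the proof.

\pf{Theorem \ref{resolution}}
Take any levels and weights, and give weight zero to the levels added above. For $|x|\leq3$, apply Lemma \ref{transport} with $k=0$ and $\beta_\sigma=x$. Since $|m_1|\leq B$, we get $|m'(x)|\leq C\kappa^{-1/2}B(x)$. Inequality (\ref{kfun}) with $t=\kappa^{1/2}$ becomes
\[
1\leq C\omega(\kappa^{1/2})\kappa^{-1/2}\|G_w\|=C\omega(\kappa^{1/2})\kappa^{-1}\|Z_w\| .
\]
This is the first bound. The second follows from $\omega(t)\leq Ct^\gamma$.

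\pf{Corollary \ref{smooth}}
Choose $\gamma\in(0,1)$ with $1/\gamma+\gamma-2>A$. Let $\chi\geq0$ be a nonzero, even, smooth function supported in $[-1,1]$, and put
\[
f(x)=\frac{e^{-x}}{(1+e^{-x})^2}+\eta\chi(x)\sum_{l=1}^L2^{-l\gamma}\sin(2^lx),\qquad4^{-L}\leq\kappa^{1/\gamma}.
\]
The added term is odd. It is bounded and $\gamma$-H\"older uniformly in $L$. For a small fixed $\eta>0$, $f$ is therefore a density that satisfies Assumption \ref{holder} with $C_0$ independent of $L$. Theorem \ref{resolution} gives $v_Q\geq c\kappa^{2-\gamma}$.

The Fourier transform of $\chi$ decays rapidly, so for $k\leq L$,
\[
E\sin(2^k\e)=\tfrac12\eta2^{-k\gamma}\textstyle\int\chi+O(4^{-k}).
\]
Testing the score against $\cos(2^ky)$ shows that $I(v)\geq4^k\exp(-4^kv)\{E\sin(2^k\e)\}^2$. Choosing $4^k$ of order $1/v$ gives $vI(v)\geq cv^\gamma$ for $4^{-L}\leq v\leq c$. Together with (\ref{cr}), this implies $v_*\leq C\kappa^{1/\gamma}$, and the result follows.

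\pf{Theorem \ref{exact}}
Let $\psi(s)=|s|^\gamma$ and $\Psi(s)=E|s+\xi|^\gamma$. The Fourier transform of $\psi'$ at frequency $z$ has modulus $2\Gamma(1+\gamma)\sin(\pi\gamma/2)|z|^{-\gamma}$. Plancherel's formula thus gives
\[
J=A^2\|\Psi'\|_2^2/f(0).
\]

\emph{The benchmark.} For $0<\eta<1$, write $f'=A\psi'1_{[-\eta,\eta]}+h$, where $\int h^2/f<\infty$. The number $I^{1/2}(v)$ is the norm in $L^2(1/f_v)$ of the convolution of $f'$ with the $N(0,v)$ density. By the Cauchy--Schwarz inequality, $h$ contributes $O(1)$. The convolution of the first term has $L^2(\R)$ norm $|A|\|\Psi'\|_2v^{\gamma/2-1/4}+O(1)$. Its part outside $[-2\eta,2\eta]$ tends to zero in both norms, since $f_v(x)\geq ce^{-C|x|}$. Letting $v\to0$ and then $\eta\to0$, we find
\[
I(v)\sim Jv^{\gamma-1/2}.
\]
By (\ref{cr}), $v_*\to0$ as $\kappa\to0$. The formula for $v_*$ now follows from (\ref{vstar}).

Choose a central level $\sigma$ with $\beta_\sigma=0$, and write $r=r_\sigma$. By (\ref{uvar})--(\ref{height}), $r^2\sim\kappa H_0$. It remains to show that $\inf\|G_w\|^2\sim J^{-1}r^{1-2\gamma}$, where the infimum is over all levels and all weights with sum one.

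\emph{Lower bound.} All error terms in this part are uniform in the levels and weights. Let $0\leq\chi\leq1$ be smooth, equal to one for $|x|\leq\kappa^{1/4}/2$ and zero for $|x|\geq\kappa^{1/4}$, with $|\chi'|\leq C\kappa^{-1/4}$. We have $1=-\int mf'$ and
\[
\int(f'-A\chi\psi')^2/f=O(\kappa^{(2\gamma-1)/4})=o(r^{2\gamma-1}).
\]
With $n_k(s)=(\chi m_k)(rs)$, it follows that
\begin{equation}\label{reduce}
1\leq|A|r^\gamma\Big|\int n_0\psi'\Big|+o(r^{\gamma-1/2})\|G_w\| .
\end{equation}
Let $Q^2=r^{-1}\int_{|x|\leq\kappa^{1/4}}B^2$, so that $Q^2\leq\{1+o(1)\}\|G_w\|^2/\{rf(0)\}$. Bessel's inequality and Lemma \ref{transport} give
\[
\sum_k\|n_k\|_2^2\leq Q^2,\qquad\|n_k'-(k+1)^{1/2}n_{k+1}\|_2=o(1)Q\quad\text{for each fixed }k .
\]
Fix $L$ and take Fourier transforms. By induction, $\widehat n_k(z)$ differs from $(iz)^k(k!)^{-1/2}\widehat n_0(z)$ by $o(1)Q$ in $L^2[-L,L]$. The series $\sum_kz^{2k}/k!$ converges uniformly on this interval. Therefore
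\[
\frac1{2\pi}\int_{-L}^Le^{z^2}|\widehat n_0(z)|^2dz\leq\{1+o(1)\}Q^2,\qquad
\frac1{2\pi}\int_{\R}z^2|\widehat n_0(z)|^2dz\leq\{1+o(1)\}Q^2 .
\]
The function $n_0$ is smooth with compact support, so Parseval's formula applies to $\int n_0\psi'$. Use the Cauchy--Schwarz inequality with the first bound for $|z|\leq L$, and with the second for $|z|>L$. This gives
\[
\Big|\int n_0\psi'\Big|\leq\{\|\Psi'\|_2+CL^{-1/2-\gamma}+o(1)\}Q .
\]
Substitute into (\ref{reduce}), and let $\kappa\to0$ and then $L\to\infty$. We obtain $\|G_w\|^2\geq\{1-o(1)\}J^{-1}r^{1-2\gamma}$.

\emph{Upper bound.} Fix numbers $x_1<\cdots<x_K$ at which $\Psi$ is not constant, and choose central levels with $\beta_{\tau_k}=rx_k$. Then $r_{\tau_k}/r\to1$ by (\ref{near}). Put $h_k=\kappa/\lambda_{\tau_k}$. Since $f(x)=f(0)+A|x|^\gamma+O(|x|)$, relations (\ref{level}) and (\ref{height}) give
\[
\tau_k=F(0)+f(0)rx_k+o(r),\qquad h_k=f(0)+Ar^\gamma\Psi(x_k)+o(r^\gamma).
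\]
Let $k<l$. On $\{N\leq1/10\}$, the inequality $u_{\tau_l}>0$ implies $u_{\tau_k}=1$, because $\delta=o(r)$. Together with (\ref{uvar}), this shows that for all $k$ and $l$,
\[
\cov(u_{\tau_k},u_{\tau_l})=\min(\tau_k,\tau_l)-\tau_k\tau_l+O(\kappa).
\]
Recall that $h_kG_{\tau_k}=u_{\tau_k}-E(u_{\tau_k})$. The differences $D_k=h_{k+1}G_{\tau_{k+1}}-h_kG_{\tau_k}$ thus have variances $\tau_{k+1}-\tau_k+O(\kappa)$ and covariances $O(\kappa)=o(r)$. Take $G_w$ proportional to $\sum_kD_k(h_{k+1}-h_k)/(\tau_{k+1}-\tau_k)$, normalized so that $\one\tr w=1$. Then
\[
\|G_w\|^{-2}\sim\sum_{k<K}\frac{(h_{k+1}-h_k)^2}{\tau_{k+1}-\tau_k}
\sim\frac{A^2r^{2\gamma-1}}{f(0)}\sum_{k<K}\frac{\{\Psi(x_{k+1})-\Psi(x_k)\}^2}{x_{k+1}-x_k}.
\]
The supremum of the last sum over all finite sets of points is $\|\Psi'\|_2^2$, which matches the lower bound. The sum is already positive for $K=2$, $x_1=0$ and $x_2=1$, which proves the assertion about two levels.

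\end{document}
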